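# Identifying Tree Architectures in Ensembles via Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A *soft tree* is a decision tree whose splits and leaf values are trained together by gradient descent. In the *Neural Tangent Kernel* (NTK) regime, an infinite ensemble of soft trees is known to depend on its architecture only through the number of leaves at each depth. We determine what it depends on when it learns features with strength $\gamma>0$, where $\gamma\to0$ is the NTK regime. Two architectures make the same predictions up to $O(\gamma^{2k})$ if and only if they have the same counts of subtrees spanned by at most $k$ leaves. The known equivalence is the case $k=1$, and for every $\gamma>0$ the trained predictor determines the tree up to isomorphism. We also show that the difference can be large. We construct two architectures with the same NTK and a task on which, with the same hyperparameters, one generalizes from a single example while the other needs a number of examples exponential in the depth.

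## 1 Introduction

*Tree ensembles* [3] are a standard tool for prediction, and anyone who uses them must choose the shape of the trees. For *soft trees* [9, 17], which have differentiable splitting rules, this choice is made before training. It is therefore natural to ask which properties of the architecture influence the learned predictor.

Kanoh and Sugiyama studied this question with the *Neural Tangent Kernel* (NTK) [11], first for perfect binary trees [12] and then for arbitrary architectures [13]. They proved that the limiting NTK depends only on the number of leaves at each depth. Non-isomorphic trees can thus behave identically, and sharing decision boundaries has no effect. Their later work treats axis-aligned splits [14] and parameter symmetries [15].

In the NTK regime, however, the splitting rules move only infinitesimally. An infinite ensemble also has a *mean-field* limit [4, 16], in which the splits are learned, and a scale parameter $\gamma$ interpolates between the two regimes [5]. For neural networks, corrections to the NTK have been described by the neural tangent hierarchy [10], by diagram expansions [8, 19], and by expansions in $\gamma$ [2]. Feature learning is also known to outperform kernel methods on some tasks [7]. These results do not say when two architectures with the same kernel learn different functions. To our knowledge, this question has not been answered for trees.

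In this paper we answer it at every order in $\gamma$. Our contributions are the following.

- **Each order of feature learning sees exactly one more leaf.** If the counts of subtrees spanned by $k$ leaves are the first to differ, the predictions differ at order exactly $\gamma^{2k-2}$. This holds for almost every dataset of sufficient size and dimension, both during training and at convergence (Theorem 2).

- **The trained ensemble determines the tree.** For any $\gamma>0$, only isomorphic trees are equivalent (Corollary 1), and boundary sharing matters (Corollary 2). No fixed order of the expansion distinguishes all trees (Proposition 1).

- **Trees with the same NTK can have exponentially different sample complexities.** One architecture can escape the degeneracy of deep trees while another only memorizes its training set (Theorem 3 and Corollary 3).

## 2 Preliminary

We define the model and recall what is known in the NTK regime.

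### 2.1 Soft Trees

An *architecture* $T$ is a finite rooted tree with at least two leaves in which each internal node has two children. Isomorphisms may exchange children. Each internal node $\nu$ has a parameter $w_\nu\in\mathbb R^p$ and sends an input $x$ to the left with probability $\sigma(w_\nu^\top x)$. Each leaf $\ell$ has a value $\pi_\ell$. With $\theta=(w,\pi)$, the output is

$$f(x;\theta)=\sum_\ell \pi_\ell\,\mu_\ell(x;w),$$

where $\mu_\ell$ is the product of the branching probabilities on the path to $\ell$. All parameters are initialized as independent standard Gaussians.

The decision function $\sigma:\mathbb R\to[0,1]$ is smooth with bounded derivatives of all orders, and satisfies $\sigma(-u)=1-\sigma(u)$ and $\sigma(+\infty)=1$. Scaled logistic and error functions are examples.

### 2.2 Infinite Ensembles

An ensemble of $M$ trees predicts

$$\frac1{\gamma M}\sum_{m=1}^M\big[f(x;\theta_m(t))-f(x;\theta_m(0))\big].$$

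We train it by gradient flow with learning rate $\gamma^2M$ on the loss $\frac12\sum_{i=1}^N\omega_i(F(x_i)-y_i)^2$, where $F$ is the prediction. The sample weights $\omega_i>0$ are part of the dataset. Integer weights represent repeated examples.

The choice $\gamma=M^{-1/2}$ gives the model of [13] with its initial output subtracted. We instead fix $\gamma$ and let $M\to\infty$, which gives

$$\frac{d\theta_t}{dt}=\gamma\sum_{i=1}^N a_i(t)\nabla f(x_i;\theta_t),\qquad F_t(x)=\frac1\gamma\,\mathbb E f(x;\theta_t),\qquad a_i(t)=\omega_i\big(y_i-F_t(x_i)\big). \tag{1}$$

The expectation is over the initialization. We write $F^T_t$ to specify the architecture and $F_\infty^T$ for the limit as $t\to\infty$.

### 2.3 Neural Tangent Kernel

As $\gamma\to0$, Equation (1) becomes kernel gradient flow with the limiting NTK $\Theta(x,x')=\mathbb E\langle\nabla f(x;\theta_0),\nabla f(x';\theta_0)\rangle$.

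**Theorem 1** ([13]). *Let $\mathcal Q(j)$ be the number of leaves at depth $j$. For a standard Gaussian vector $w$, put $\mathcal T=\mathbb E[\sigma(w^\top x)\sigma(w^\top x')]$ and $\dot{\mathcal T}=\mathbb E[\sigma'(w^\top x)\sigma'(w^\top x')]$. Then*

$$\Theta(x,x')=\sum_j\mathcal Q(j)\big(j\,x^\top x'\,\mathcal T^{j-1}\dot{\mathcal T}+\mathcal T^j\big).$$

## 3 Theoretical Results

We first identify the information visible at each order in $\gamma$, and then draw the consequences for the equivalence of architectures. All proofs are in the Appendix.

### 3.1 Predictions and Subtree Counts

The *skeleton* of a nonempty set of leaves is the union of their paths to the root, taken up to isomorphism of rooted trees. Nodes with one child are kept, unlike in the decks of leaf-induced subtrees studied in [6]. Let $\mathcal Q_T(S)$ be the number of leaf sets of $T$ with skeleton $S$.

A one-leaf skeleton is a path, so these counts extend $\mathcal Q(j)$. A two-leaf skeleton records the depths of two leaves and the depth at which their paths separate. For non-isomorphic $T$ and $T'$, define

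$$k(T,T')=\min\{\text{number of leaves of }S:\ \mathcal Q_T(S)\ne\mathcal Q_{T'}(S)\}.$$

This is at most the number of leaves of $T$, because the skeleton of all its leaves is $T$ itself.

**Theorem 2.** *Let $k=k(T,T')\ge2$.*

*(a) For linearly independent training inputs and any test input $x$, there is a coefficient $\Delta_t(x)$ such that, as $\gamma\to0$,*

$$F^T_t(x)-F^{T'}_t(x)=\gamma^{2k-2}\Delta_t(x)+O(\gamma^{2k})\qquad\text{uniformly in }t\in[0,\infty].$$

*(b) Let $N\ge2k-1$, $p\ge N+1$ and $t\in(0,\infty]$. Then $\Delta_t(x)\neq0$ for Lebesgue-almost every choice of training inputs, labels, weights and test input.*

Part (a) follows from the neural tangent hierarchy [10], since a Gaussian moment of order $2k$ involves at most $k$ distinct leaves. The main work is in part (b). Many skeletons contribute to the same coefficient, and their contributions could cancel. We rule this out by continuing the Gaussian integrals to complex inputs. Going around a logarithmic singularity shifts some of these integrals by constants and leaves the others fixed, which turns a cancellation into an impossible polynomial identity.

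### 3.2 Equivalence of Architectures

**Corollary 1.** *Fix any $\gamma>0$, let $T$ have $\mathcal L$ leaves, and let $p\ge2\mathcal L$. Then $F^T_\infty=F^{T'}_\infty$ on every dataset for which both limits exist if and only if $T$ and $T'$ are isomorphic.*

The same proof detects boundary sharing. The *rule set* of $T$ gives each leaf private copies of the parameters $w_\nu$ on its path. An *oblivious tree* is a perfect binary tree in which all nodes at the same depth share their parameter. Neither modification changes the NTK [12, 13].

**Corollary 2.** *Both conclusions of Theorem 2 hold with $k=2$ for any tree and its rule set. They also hold with $k=2$ for the perfect binary tree and the oblivious tree of the same depth, if that depth is at least two.*

The first correction does not separate all trees. Write $(A,B)$ for the tree whose root has subtrees $A$ and $B$. Let $A_0$ be a single leaf, let $B_0=(A_0,A_0)$, and define

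$$A_{j+1}=\big((A_j,A_j),(B_j,B_j)\big),\qquad B_{j+1}=\big((A_j,B_j),(A_j,B_j)\big).$$

**Proposition 1.** *For $j\ge1$, the trees $A_j$ and $B_j$ have $\mathcal L=6\cdot4^{j-1}$ leaves, and $k(A_j,B_j)=2^j=\sqrt{2\mathcal L/3}$.*

The pair $A_1,B_1$ is the example of non-isomorphic trees with the same NTK given in [13]. Their predictions therefore separate at order $\gamma^2$. Those of $A_2$ and $B_2$ separate only at order $\gamma^6$.

## 4 Case Study: Broom and Spider

Theorem 2 concerns fixed trees and small $\gamma$. We now show that deep trees with the same NTK can have very different test errors.

### 4.1 Architectures

For an integer $h$, put

$$D=50h,\qquad d=D+h,\qquad H=100D,\qquad g=2^{-D-h/2}.$$

Start from the perfect binary tree of depth $H$, and turn $2^h$ of its nodes at depth $d$ into leaves by deleting their descendants. We choose these nodes in two ways.

- In the **broom**, they are reached by $D$ left turns followed by $h$ arbitrary turns. The first $D$ nodes of this path form the *handle*.
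- In the **spider**, they are reached by $h$ arbitrary turns followed by $D$ left turns. The last $D$ internal nodes of each such path form a *leg*.

The two trees have the same number of leaves at every depth. They therefore have the same number of parameters and the same NTK.

### 4.2 Degeneracy and Generalization

The common NTK degenerates in the sense of [12, 13]: its value at well-separated inputs is exponentially smaller than its diagonal value. The spider inherits this defect, and the broom does not.

**Theorem 3.** *Let $\sigma(u)=(1+\tanh\alpha u)/2$. For every sufficiently small $\alpha>0$ there is $c>0$ such that the following holds for all large $h$, all input dimensions, and all*

$$g\,e^{-\alpha D}\le\gamma\le g\,e^{-\alpha D/2}.$$

*All inputs have unit norm and all sample weights equal $1$.*

*(a) Trained on the single example $(x_1,1)$, the broom ensemble fits it and satisfies*

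$$\big|F_\infty(x)-\mathbb 1_{x^\top x_1>0}\big|\le e^{-ch}\qquad\text{whenever }|x^\top x_1|\ge1/2 .$$

*(b) Trained on $N\le e^{ch}$ examples with $|y_i|\le1$ and $x_i^\top x_j\le0.9$ for $i\ne j$, the spider ensemble fits all of them as $t\to\infty$. At every $t\in[0,\infty]$, it satisfies*

$$|F_t(x)|\le e^{-ch}\qquad\text{whenever }\max_i x^\top x_i\le0.9 .$$

**Corollary 3.** *In this setting, draw inputs $x=(\sqrt3/2,\,z/2)$ independently, with $z$ uniform on the unit sphere of $\mathbb R^h$, and give them the label $1$. For some $c>0$, the broom ensemble has mean squared test error at most $e^{-2ch}$ from one example. The spider ensemble has expected squared test error at least $1-o(1)$ for every $N\le e^{ch}$ and every stopping time.*

The cause is the shared handle. In a rare broom whose handle initially favors the training input, the gradients of all $2^h$ shallow leaves are amplified together. Such a tree learns sharp splits and comes to dominate the ensemble. In the spider, the fluctuations of the independent legs average out, and the kernel hardly moves. The NTK is a second moment and cannot tell these situations apart.

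## 5 Discussions

**Architecture search.** It was proposed in [13] to skip architectures whose NTK has already been evaluated. Theorem 2 quantifies this reduction. Merging architectures with the same skeleton counts up to $k$ leaves changes predictions by $O(\gamma^{2k})$, and no coarser grouping has this accuracy. Theorem 3 shows that for deep trees, even an exponentially small $\gamma$ does not make the reduction with $k=1$ safe.

**Scope.** Theorem 3 is asymptotic, and its constants are far from practical values. It compares the two trees on a common, exponentially wide range of $\gamma$, and does not claim that the spider fails for every $\gamma$. Its positive part is proved for one training example. We also leave open the largest possible value of $k(T,T')$, which Proposition 1 places between the orders $\sqrt{\mathcal L}$ and $\mathcal L$.

## 6 Conclusions

The number of leaves at each depth is the first member of a complete sequence of invariants of soft tree ensembles. Each further order of feature learning reveals the subtrees spanned by one more leaf, and together these orders determine the architecture. The information that the NTK discards can decide whether an infinite ensemble generalizes or memorizes.

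## A Proofs

Put $R_t=\int_0^t\|a(s)\|_1\,ds$. Under (1), each leaf value moves by at most $\gamma R_t$, and every $\theta$-derivative of $f$ is $O(1+\|\pi\|)$. For bounded $R_t$, Grönwall's inequality therefore shows that $\theta_t$ is Lipschitz in $a\in L^1$, with the integrable constant $e^{C(1+\|\pi(0)\|)}$. Picard iteration gives a unique solution of (1), which is global because the loss decreases. The same estimate and the law of large numbers give convergence of finite ensembles to (1) on bounded time intervals.

### A.1 Proof of Theorem 2

Let $X=(x_1,\dots,x_N)$, $\boldsymbol\Theta=\Theta(X,X)$ and $\Omega=\operatorname{diag}(\omega)$. The prefix $\delta$ denotes the difference between the quantities for $T$ and $T'$.

For linearly independent inputs, $\boldsymbol\Theta$ is positive definite. Indeed, a null vector $b$ satisfies $\sum_i b_i\mu_\ell(x_i;w)=0$ for all $w$. Setting all but one node parameter to zero gives $\sum_i b_i\sigma(u_i)=0$ for all $u\in\mathbb R^N$, so $b=0$.

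**Expansion of the predictor.** Let $\mathcal V_x=\nabla f(x;\theta)\cdot\nabla$, and define

$$K_{j,t}(x_1,\dots,x_j)=\mathbb E\big[(\mathcal V_{x_j}\cdots\mathcal V_{x_2}f(x_1;\cdot))(\theta_t)\big],\qquad K_j=K_{j,0},\qquad \Theta_t=K_{2,t}.$$

The symmetry $\pi\mapsto-\pi$ gives $K_j=0$ for odd $j$. A vector $a\in\mathbb R^N$ in an argument of $K_j$ stands for the linear combination $\sum_i a_iK_j(\dots,x_i,\dots)$.

**Lemma 1.** *Let $n=2k\ge4$ and suppose that $\delta K_j=0$ for $j<n$. Then the expansion in Theorem 2(a) holds. Its coefficient is given by*

$$a^0(t)=e^{-\Omega\boldsymbol\Theta t}\Omega y,\qquad I_t(x)=\int_{t>t_1>\dots>t_{n-1}>0}\delta K_n\big(x,a^0(t_1),\dots,a^0(t_{n-1})\big),$$

$$\Delta_t(x)=I_t(x)-\Theta(x,X)\int_0^te^{-\Omega\boldsymbol\Theta(t-s)}\Omega I_s(X)\,ds,\qquad \Delta_\infty(x)=I_\infty(x)-\Theta(x,X)\boldsymbol\Theta^{-1}I_\infty(X).$$

*Proof.* The chain rule gives the hierarchy

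$$\dot F_t(x)=\Theta_t(x,X)a(t),\qquad \dot K_{j,t}(\cdot)=\gamma K_{j+1,t}(\cdot,a(t)).$$

While $\gamma R_t\le1$, each $K_{j,t}$ is bounded, so $\Theta_t=\Theta+O(\gamma R_t)$. While $\Theta_t(X,X)\succeq\boldsymbol\Theta/2$, the equation $\dot a=-\Omega\Theta_t(X,X)a$ is exponentially stable, so $R_t=O(1)$. By continuity, both conditions hold for all time if $\gamma$ is small. In particular, $F_\infty$ exists.

Iterating the hierarchy gives, uniformly in $t$,

$$\Theta_t(x,x')=\sum_{j=0,2,\dots,n-2}\gamma^j\int_{t>t_1>\dots>t_j>0}K_{j+2}\big(x,x',a(t_1),\dots,a(t_j)\big)+O(\gamma^n). \tag{2}$$

Thus $\Theta_t=\Theta+O(\gamma^2)$, and variation of constants gives $\|a-a^0\|_{L^1}=O(\gamma^2)$. In the same way,

$$\|\delta a\|_{L^1}\le C\sup_t\|\delta\Theta_t(X,X)\|\le C'\gamma^2\|\delta a\|_{L^1}+C'\gamma^{n-2},$$

so $\|\delta a\|_{L^1}=O(\gamma^{n-2})$. Insert (2) into the equation for $\dot F_t$, integrate and subtract. With $b_t=\int_0^t\delta a$, we obtain

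$$\delta F_t(x)=\Theta(x,X)b_t+\gamma^{n-2}I_t(x)+O(\gamma^n).$$

Since $\dot b_t=-\Omega\,\delta F_t(X)$, this is a stable linear equation for $b_t$. Solving it proves the lemma. ∎

**A formula for the hierarchy.** Let $n$ be even, and let $\Sigma\succ0$ be the Gram matrix of $x_1,\dots,x_n$. For $u\sim\mathcal N(0,\Sigma)$ and nonempty $U\subseteq[n]$ of even size, put

$$m_U(\Sigma)=\mathbb E\prod_{i\in U}(2\sigma(u_i)-1).$$

The corresponding moments for odd $|U|$ vanish. For a perfect matching $P$ of $[n]$, define

$$\Psi_P=\sum_{\ell_1,\dots,\ell_n}\mathbb E\prod_{i=1}^n\mu_{\ell_i}(x_i;w),$$

where the sum is restricted to $\ell_i=\ell_j$ for $ij\in P$.

In one summand, let $B_\nu$ be the set of indices $i$ whose path passes through the internal node $\nu$. Let $\epsilon_i=\pm1$ record their turns at $\nu$, and write $\epsilon_U=\prod_{i\in U}\epsilon_i$. By independence, the summand is the product over $\nu$ of

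$$2^{-|B_\nu|}\Big(1+\sum_{\emptyset\ne U\subseteq B_\nu,\ |U|\text{ even}}\epsilon_U\,m_U\Big). \tag{3}$$

We regard $\Psi_P$ as this polynomial in the variables $m_U$. Exchanging left and right does not change (3). Grouping the summands by their set of leaves therefore gives

$$\Psi_P=\sum_{S\text{ with at most }n/2\text{ leaves}}\mathcal Q_T(S)\,\Psi_{P,S}, \tag{4}$$

where the polynomials $\Psi_{P,S}$ do not depend on $T$.

**Lemma 2.** *With $\mathcal D_{ij}=\Sigma_{ij}\,\partial/\partial\Sigma_{ij}$,*

$$K_n(x_1,\dots,x_n)=\sum_P\Big[\prod_{j=2}^n\sum_{i<j}(\mathcal D_{ij}+\mathbb 1_{ij\in P})\Big]\Psi_P(m(\Sigma)).$$

*Proof.* Give the $i$-th factor of $\prod_if(x_i;\theta)$ its own copy of $\theta$, with gradient $\nabla_i$. By the product rule, $K_n$ is obtained by applying $\prod_{j\ge2}\sum_{i<j}\nabla_i\cdot\nabla_j$, identifying the copies and taking the expectation. Each pair $ij$ occurs at most once in each term. Split $\nabla_i\cdot\nabla_j$ into its node part and its leaf part.

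Price's identity [18] states that $\partial_{\Sigma_{ij}}\mathbb E\psi(u)=\mathbb E\,\partial_i\partial_j\psi(u)$ for $i\ne j$. It turns the node part into $\mathcal D_{ij}$. Wick's formula writes $\mathbb E\prod_i\pi_{\ell_i}$ as a sum over matchings $P$. Since $f$ is linear in $\pi$, the leaf part keeps exactly the matchings that contain $ij$. ∎

From now on, $n=2k$ with $k=k(T,T')$. By (4) and Lemma 2, $\delta K_j=0$ for $j<n$. This extends to linearly dependent arguments by continuity. Lemma 1 now proves part (a).

**Absence of cancellation.** Summing Lemma 2 over the orderings of $x_2,\dots,x_n$ gives

$$K_n^{\rm sym}=\sum_P\Lambda(\mathcal D+\mathbb 1_P)\Psi_P.$$

Here $\Lambda$ is a polynomial in variables indexed by the pairs $ij$. Its monomials are exactly the spanning trees on $[n]$, and its coefficients are positive. Put

$$\mathcal E_P=\mathcal D_{12}\mathcal D_{13}\,\Lambda(\mathcal D+\mathbb 1_P).$$

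**Lemma 3.** *Let $\Phi_P$ be polynomials in the variables $m_U$, all of degree at most $q$. Suppose that some monomial of degree $q$ is divisible by $m_{[n]}$, and that its coefficients in the $\Phi_P$ are nonnegative and not all zero. Then $\sum_P\mathcal E_P\Phi_P(m(\Sigma))$ does not vanish identically on $\{\Sigma\succ0\}$.*

*Proof.* Suppose that it does.

*Step 1: hard splits.* The operators $\mathcal D_{ij}$ commute with the scaling $\Sigma\mapsto\lambda\Sigma$. As $\lambda\to\infty$, the function $m_U(\lambda\Sigma)$ converges to $\mathbb E\prod_{i\in U}\operatorname{sgn}u_i$. All its derivatives in $\Sigma$ converge too, as one sees by differentiating the Gaussian density. We may therefore assume that $m_U=\mathbb E\prod_{i\in U}\operatorname{sgn}u_i$. These are combinations of Gaussian orthant probabilities, whose analytic continuation was studied by Aomoto [1]. We need only the following direct computation.

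Let $Z$ be standard Gaussian and let $\phi(u)=\mathbb E\operatorname{sgn}(u+Z)=\operatorname{erf}(u/\sqrt2)$. For a loopless multigraph $\Gamma$, write $\partial^\Gamma=\prod_{i<j}\partial_{\Sigma_{ij}}^{\Gamma_{ij}}$. At $\Sigma=I+\xi\xi^\top$, we can write $u_i=\xi_iZ+Z_i$ with independent standard Gaussians. A derivative in $\Sigma_{ij}$ equals the mixed derivative in the means of $u_i$ and $u_j$. Hence

$$\partial^\Gamma m_U=\mathbb E\prod_{i\in U}\phi^{(\deg_\Gamma i)}(\xi_iZ) \tag{5}$$

if all edges of $\Gamma$ lie in $U$. Otherwise the derivative is zero.

For a vector of constants $c=(c_U)$, define

$$Y(c,\xi)=\sum_P\mathcal E_P\big[\Phi_P(m+c)\big]\Big|_{\Sigma=I+\xi\xi^\top}.$$

This is a polynomial in $\xi$, in the quantities $m_U+c_U$, and in the derivatives (5) with $\Gamma\ne\emptyset$. It is real analytic in $\xi\in\mathbb R^n$, and $Y(0,\cdot)\equiv0$.

*Step 2: $Y(c,\cdot)\equiv0$ for every $c$.* Fix $i$. Fix nonzero real numbers $\xi_j$ for $j\ne i$, with signs $\epsilon_j$. Let $\xi_i$ vary in the complex disc

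$$|\xi_i|^2<1+\min_{j\ne i}\xi_j^2.$$

Up to polynomial factors, $\phi$ and its derivatives are bounded by $e^{|\zeta|^2/2}$ at complex $\zeta$. At real $u$, its derivatives of positive order and $\phi(u)-\operatorname{sgn}u$ are bounded in the same sense by $e^{-u^2/2}$.

A nonempty $\Gamma$ has a vertex $j\ne i$ of positive degree. This vertex supplies a factor $e^{-\xi_j^2Z^2/2}$ in (5), so $\partial^\Gamma m_U$ is holomorphic in the disc.

For $U\ni i$, the set $U\setminus\{i\}$ has odd size. Using $\mathbb E[\phi(\xi_iZ)\operatorname{sgn}Z]=\frac2\pi\arctan\xi_i$, we get

$$m_U=\frac2\pi\,\epsilon_{U\setminus\{i\}}\arctan\xi_i+\mathbb E\Big[\phi(\xi_iZ)\Big(\prod_{j\in U\setminus\{i\}}\phi(\xi_jZ)-\epsilon_{U\setminus\{i\}}\operatorname{sgn}Z\Big)\Big].$$

The last expectation is also holomorphic in the disc. The disc contains $\sqrt{-1}$, and a loop around this point adds $\pi$ to $\arctan\xi_i$. Continuation along the loop therefore changes $Y(c,\xi)$ into $Y(c+2v,\xi)$, where

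$$v_U=\mathbb 1_{i\in U}\,\epsilon_{U\setminus\{i\}}.$$

Suppose that $Y(c,\cdot)\equiv0$. Then, for every integer $s$, the function $Y(c+2sv,\cdot)$ vanishes on an open set of real $\xi$, and hence everywhere. It is a polynomial in $s$, so it vanishes for all real $s$.

As $i$ and $\epsilon$ vary, the vectors $v$ span the whole space. Indeed, for $i\in U$, the average of $\epsilon_{U\setminus\{i\}}v$ over $\epsilon$ is the coordinate vector of $U$. This proves the claim.

*Step 3: the highest-degree terms.* Each $\mathcal E_P$ annihilates constants. Hence the part of $Y$ of degree $q-1$ in $c$ is

$$\sum_{P,U}\frac{\partial\Phi_P^{(q)}}{\partial c_U}(c)\;\mathcal E_Pm_U,$$

where $\Phi_P^{(q)}$ is the homogeneous part of degree $q$. The function $\mathcal E_Pm_U$ is odd in $\xi_i$ for $i\in U$ and even in the other coordinates. Taking the part that is odd in every coordinate gives

$$\sum_P\frac{\partial\Phi_P^{(q)}}{\partial c_{[n]}}(c)\;\mathcal E_Pm_{[n]}=0\qquad\text{for all }c,\xi. \tag{6}$$

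We show that all the numbers $\mathcal E_Pm_{[n]}$ are negative at $\xi=(\eta,\dots,\eta)$ for small $\eta>0$. The function $m_{[n]}$ depends only on the correlations, which here all equal $\rho=\eta^2/(1+\eta^2)$. Its Taylor coefficients are given by (5) at $\xi=0$. Thus

$$\mathcal E_Pm_{[n]}=\sum_\Gamma\Gamma_{12}\Gamma_{13}\,\Lambda(\Gamma+\mathbb 1_P)\,\frac{\rho^{|\Gamma|}}{\prod_{i<j}\Gamma_{ij}!}\prod_{i=1}^n\phi^{(\deg_\Gamma i)}(0).$$

In a nonzero term, every degree is odd and vertex $1$ has degree at least three. So $|\Gamma|\ge k+1$, with equality only if vertex $1$ has degree three and all others have degree one. These terms are nonpositive, because $\phi'''(0)<0<\phi'(0)$. Such a term is negative if $\Gamma\cup P$ is connected.

To find one, start with the edges $12$ and $13$. The pairs of $P$ that meet $\{1,2,3\}$ contain either one or three other vertices. In the second case, join two of these by an edge. Join vertex $1$ to the remaining one by a path that alternates between new edges and all the other pairs of $P$. The resulting $\Gamma$ has the required properties.

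Hence $\mathcal E_Pm_{[n]}<0$ for every $P$. The monomial in the hypothesis then produces a nonzero coefficient in (6), which is a contradiction. ∎

**Verifying the hypothesis.** Order monomials by degree and then lexicographically, giving priority to variables with larger sets $U$. The leading monomial of a product of the factors (3) is $\prod_\nu m_{B_\nu}$, where $\nu$ runs over the internal nodes of the skeleton. Its coefficient is positive, because matched indices turn together and so $\epsilon_{B_\nu}=1$. The root contributes the factor $m_{[n]}$.

For a skeleton with $k$ leaves, this monomial determines the skeleton. Inclusion among the sets $B_\nu$ recovers the tree of internal nodes, with equal sets forming a chain. At each internal node, the indices that are not passed to an internal child belong to leaf children, two indices to each leaf.

For each $k$-leaf skeleton $S$, let $M_S$ be the largest monomial in any of the polynomials $\Psi_{P,S}$. These monomials are distinct. Choose $S$ with $\delta\mathcal Q(S)\ne0$ and $M_S$ as large as possible. After exchanging $T$ and $T'$ if necessary, $\delta\mathcal Q(S)>0$. By (4), $M_S$ satisfies the hypothesis of Lemma 3 for $\Phi_P=\delta\Psi_P$. We conclude that

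$$\mathcal D_{12}\mathcal D_{13}\,\delta K_n^{\rm sym}\not\equiv0. \tag{7}$$

**Proof of part (b).** By Lemma 1, $\Delta_t(x)$ is real analytic in $y$, in $\omega$, and in the positive definite Gram matrix of $(x,X)$. It suffices to show that it is not identically zero. Multiplying $\omega$ by a constant rescales time, so $\Delta_t\equiv0$ for some $t>0$ implies $\Delta_\infty\equiv0$.

Suppose that $\Delta_\infty\equiv0$, and fix $X$. The set of $a\in\mathbb R^N$ with $a_i(\boldsymbol\Theta a)_i>0$ for all $i$ is open. It is nonempty, since it contains the minimizer of $\frac12a^\top\boldsymbol\Theta a-\sum_i\log a_i$ on the positive orthant.

For such an $a$, take $y=\boldsymbol\Theta a$ and $\omega_i=a_i/y_i$. Then $a^0(t)=e^{-t}a$, and $\Delta_\infty=0$ reads

$$\delta K_n(x,a,\dots,a)=\Theta(x,X)\boldsymbol\Theta^{-1}\delta K_n(X,a,\dots,a).$$

Both sides are polynomials in $a$. Comparing the coefficients of $a_1\cdots a_{n-1}$ gives

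$$\delta K_n^{\rm sym}(x,x_1,\dots,x_{n-1})=\sum_{i=1}^N b_i(X)\,\Theta(x,x_i).$$

Each term on the right depends on $x$ only through $\|x\|$ and one inner product $x^\top x_i$. Its mixed derivative in $x^\top x_1$ and $x^\top x_2$ therefore vanishes. This contradicts (7). ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Exchanging the children of $\nu$ is undone by $w_\nu\mapsto-w_\nu$. This map preserves the initialization and the gradient flow, so isomorphic trees give the same predictor.

Conversely, (1) shows that training with strength $\gamma$ and labels $\varepsilon y$ gives $\varepsilon$ times the predictor for strength $\varepsilon\gamma$ and labels $y$. It therefore suffices to distinguish the trees for small $\gamma$. Theorem 2 does this when $k(T,T')\ge2$.

If $k(T,T')=1$, train on a single example $(x_1,1)$ of unit norm. As $\gamma\to0$, we have $F_\infty(x)\to\Theta(x,x_1)/\Theta(x_1,x_1)$. If these limits agreed for the two trees, their NTKs would be proportional on the unit sphere. There, with $\rho=x^\top x_1$, Lemma 2 gives

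$$\Theta=\frac{d}{d\rho}\Big[\rho\sum_j\mathcal Q(j)\mathcal T(\rho)^j\Big].$$

Since $\mathcal T$ is continuous and nonconstant, the two polynomials $\sum_j\mathcal Q(j)z^j$ would be proportional. Both equal $1$ at $z=1/2$, so they would coincide. This contradicts $k(T,T')=1$. ∎

**Corollary 2.** Lemmas 1 and 2 remain valid, with one factor (3) for each independent node parameter. Terms that involve a single leaf are unchanged by either modification. So $\delta K_2=0$, and for $n=4$ only pairs of distinct leaves contribute to $\delta\Psi_P$.

In the rule set, these terms depend only on the variables $m_{ij}$ with $ij\in P$. They are annihilated by $\Lambda(\mathcal D+\mathbb 1_P)$, because every spanning tree has an edge outside $P$. In the oblivious tree of depth $j\ge2$, they have degree at most $j$, whereas the perfect binary tree gives degree $2j-1$.

In both cases, Lemma 3 applies to the largest monomial that the tree contributes. This proves (7), and the rest of the proof is unchanged. ∎

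### A.3 Proof of Proposition 1

Consider the formal sum $\mathcal Z(T)=\sum_S\mathcal Q_T(S)\,S$, graded by the number of leaves. Let $e$ be the linear map that adds a new root with one child. Let $\circ$ be the symmetric bilinear map that joins two skeletons under a new root. Then

$$\mathcal Z((A,B))=e\big(\mathcal Z(A)+\mathcal Z(B)\big)+\mathcal Z(A)\circ\mathcal Z(B).$$

Suppose that $\delta=\mathcal Z(A_j)-\mathcal Z(B_j)$ has lowest degree $k$. Let $u,v,w$ be the sums for $(A_j,A_j)$, $(B_j,B_j)$ and $(A_j,B_j)$. Then $u+v-2w=\delta\circ\delta$, and neither $u-w$ nor $v-w$ has a term of degree below $k$. Moreover,

$$\mathcal Z(A_{j+1})-\mathcal Z(B_{j+1})=e(\delta\circ\delta)+(u-w)\circ(v-w)+w\circ(\delta\circ\delta).$$

All terms have degree at least $2k$. The first is nonzero in degree $2k$. It cannot cancel with the others, because only its skeletons have a root with one child. The claim follows by induction from $k(A_0,B_0)=1$. ∎

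### A.4 Proof of Theorem 3

We write $A\prec B$ if $A\le e^{C\alpha^2h}B$ for an absolute constant $C$ and all $h\ge h_0(\alpha)$. This notation absorbs polynomial factors in $h$. Throughout, $\alpha$ is sufficiently small and $h$ is sufficiently large in terms of $\alpha$. We call the $2^h$ leaves at depth $d$ *shallow*. With $\bar\sigma=1-\sigma$, we use

$$\sigma'=2\alpha\sigma\bar\sigma,\qquad e^{\alpha u-\alpha^2u^2/2}\le2\sigma(u)\le e^{\alpha u},\qquad \sigma^2+\bar\sigma^2\le\tfrac12(1+\alpha^2u^2).$$

**Bounds for one tree.** Fix a unit input $x$ and put $u_\nu=w_\nu^\top x$. For every node $\nu$, including leaves, let $V_\nu$ be the sum of $\pi_\ell\mu_\ell$ over the leaves of its subtree. Define

$$W=\sum_\ell\mu_\ell^2,\qquad G(x;\theta)^2=W+\sum_\nu V_\nu^2,\qquad r_0=\frac1{3\sqrt H}.$$

**Lemma 4.** *For any tree of depth at most $H$,*

$$|f|\le G,\qquad\|\nabla f\|\le G,\qquad\|\nabla^2f\|\le3\sqrt H\,G,\qquad G^2\le1+(H+1)\|\pi\|_\infty^2.$$

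*Moving $\theta$ by at most $r_0$ changes $G$ by a factor of at most $2$.*

*Proof.* We have $f=V_{\rm root}$ and $\partial f/\partial\pi_\ell=\mu_\ell$. If $\nu$ has children $L$ and $R$, then

$$\partial f/\partial u_\nu=2\alpha\big(\bar\sigma(u_\nu)V_L-\sigma(u_\nu)V_R\big). \tag{8}$$

This gives the first two bounds. The fourth holds because the probabilities of the nodes at one depth sum to at most $1$.

The derivative of $V_\nu$ with respect to an ancestor's parameter has norm at most $|V_\nu|$, and likewise for $\mu_\ell$. The derivatives of $V_\nu$ within its own subtree equal those of $f$. The Jacobian of the vector $(V,\mu)$ therefore has squared Frobenius norm at most $HG^2+(H+1)\|\nabla f\|^2\le3HG^2$. Thus $\log G$ is $2\sqrt H$-Lipschitz. Differentiating the formulas for $\nabla f$ gives $\|\nabla^2 f\|\le(\sqrt{3H}+1)G$. ∎

At initialization, the shallow leaves contribute between $g^2$ and $g^2e^{\alpha^2d}$ to $\mathbb EW$. The other leaves contribute at most $(2/3)^H$. Writing $\bar\Theta=\Theta(x,x)$, we obtain

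$$g^2\le\mathbb EW\le\bar\Theta\le\mathbb EG^2\le(H+2)\,\mathbb EW\prec g^2. \tag{9}$$

In the broom, let $U$ be the sum of $u_\nu$ over the handle at initialization. The right subtrees of the handle nodes are its *side subtrees*. The perfect subtree of depth $h$ at the end of the handle is its *head*.

**Lemma 5.** *There is an event of probability at least $1-2^{-15D}$, determined by the initial $(u,\pi)$, on which the following hold. We call such an initialization regular at $x$.*

1. *We have $\|\pi\|_\infty\le H$, and $\sum u_\nu^2\le50d$ along the path to each shallow leaf.*
2. *For the spider, $G\prec g$. For the broom, $G\prec g(1+e^{\alpha U})$.*
3. *Each side subtree of the broom, viewed as a tree of its own, has $G\le2^{-20D}$.*

*Proof.* Given $u$, each $V_\nu$ is a centered Gaussian. By a union bound, all of them lie within $H$ standard deviations, except with probability $2^{H+2}e^{-H^2/2}$. This gives $\|\pi\|_\infty\le H$ and $G^2\prec W$. The path bounds follow from $\Pr(\chi_d^2>50d)\le2^{-17.5d}$.

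By Markov's inequality, the deep leaves contribute at most $g^2$ to $W$, except with probability $2^{-50D}$. A side subtree has $\mathbb EG^2\le(H+2)(2/3)^{99D}\le2^{-57D}$, so item 3 fails with probability at most $D2^{-17D}$.

It remains to bound the shallow part of $W$. In a perfect tree of depth $h$, induction gives

$$\sum_\ell\mu_\ell^2\le2^{-h}\max_{\rm paths}\prod_{\nu}(1+\alpha^2u_\nu^2).$$

Under the path bounds, this is $\prec2^{-h}$. The probability of passing the handle is at most $2^{-D}e^{\alpha U}$, which proves item 2 for the broom.

For the spider, the shallow part of $W$ is $g^2\sum_\ell\beta_\ell Y_\ell$. Here $\beta_\ell$ is $2^h$ times the squared probability of entering the leg of $\ell$, and $Y_\ell=\prod_{\rm leg}(2\sigma(u_\nu))^2$. Under the path bounds,

$$\sum_\ell\beta_\ell\prec1,\qquad \beta_\ell Y_\ell\le2^{-h}e^{15\alpha d}\le1.$$

Condition on the first $h$ levels. The variables $Z_\ell=\min(\beta_\ell Y_\ell,1)$ are independent and satisfy $\mathbb Ee^{Z_\ell}\le\exp(2\beta_\ell e^{\alpha^2D})$. Except with probability $e^{-20D}$, we therefore have $\sum Z_\ell\le2e^{\alpha^2D}\sum\beta_\ell+20D$. This proves item 2 for the spider. ∎

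**The spider memorizes.** By the Cauchy–Schwarz inequality, $\max_{\rho\le0.9}\mathcal T(\rho)<\mathcal T(1)$. Also, $\dot{\mathcal T}\le\mathcal T$, and every leaf has depth at least $d$. Theorem 1 therefore gives a constant $c_1=c_1(\alpha)\in(0,\alpha]$ with

$$|\Theta(x,x')|\le e^{-c_1h}\bar\Theta\qquad\text{for }x^\top x'\le0.9. \tag{10}$$

Let $N\le e^{c_1h/3}$. Let $t_*$ be the first time at which the smallest eigenvalue of $\Theta_t(X,X)$ is at most $\bar\Theta/2$. Until then, $\|a(t)\|_2\le\sqrt Ne^{-\bar\Theta t/2}$, so $R_t\le2N/\bar\Theta$.

First consider initializations that are regular at every $x_i$. While such a tree remains within distance $r_0$ of $\theta_0$, its displacement is at most

$$2\gamma R_t\max_iG(x_i;\theta_0)\prec N\gamma/g.$$

It is therefore at most $e^{-\alpha D/4}<r_0$ up to time $t_*$. By Lemma 4, for any unit $x$, these trees change $\Theta_t(x,x_i)$ by at most $24\sqrt H e^{-\alpha D/4}\,\mathbb EG^2$.

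The other initializations have probability at most $2^{-14D}$. Their leaf values move by at most $\gamma R_t\le2^{1.1D}$. By the fourth bound of Lemma 4 and Cauchy–Schwarz, they change the kernel by at most $2^{-4D}$. With (9), this gives

$$|\Theta_t(x,x_i)-\Theta(x,x_i)|\le e^{-c_1h}\bar\Theta\qquad(t\le t_*). \tag{11}$$

By (10) and (11), $\|\Theta_t(X,X)-\bar\Theta I\|\le2Ne^{-c_1h}\bar\Theta<\bar\Theta/4$. Hence $t_*=\infty$, and the training error tends to zero. If $\max_ix^\top x_i\le0.9$, then

$$|F_t(x)|\le2e^{-c_1h}\bar\Theta R_t\le4Ne^{-c_1h}.$$

This proves part (b).

**The broom learns early.** With one training example, (1) is a time change of the gradient ascent $d\theta/d\tau=\nabla f(x_1;\theta)$. We now index trajectories by $\tau$, and evaluate everything at $x_1$ unless stated otherwise. Put

$$A_\tau=f(x_1;\theta_\tau)-f(x_1;\theta_0)=\int_0^\tau\|\nabla f\|^2\ge0.$$

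The time change satisfies $d\tau/dt=\gamma-\mathbb EA_\tau$. Since $\|\nabla f\|^2\ge W\ge2^{-H}$, training converges to the unique $\tau_*$ with $\mathbb EA_{\tau_*}=\gamma$. In particular, $F_\infty(x_1)=1$.

Define

$$\tau_1=2D\alpha^{-2}g^{-1}e^{-1.6\alpha D+25\alpha^2d},\qquad\text{so that}\quad 2^D\le\tau_1\le\tfrac12\,2^{1.01D}.$$

We claim that $\tau_*\le2\tau_1$.

For a regular initialization, the parameters of a side subtree move at speed at most its own $G$. By Lemmas 4 and 5, they stay within distance $r_0$ of their initial values until time $2\tau_1$. During this time, its output at $x_1$ is at most $\varepsilon=2^{1-20D}$ in absolute value, and its leaf values are at most $H+1$ in absolute value.

Let $\kappa=\prod_{\rm handle}\sigma(u_\nu)$, and let $v$ be the output of the head. Initially, $v$ is independent of $U$, and is conditionally a centered Gaussian of variance at least $2^{-h}$. Since $U\sim\mathcal N(0,D)$, the event

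$$\text{the initialization is regular},\qquad U\ge1.6D,\qquad v(0)\ge2^{-h/2}$$

has probability at least $2^{-1.9D}$. On this event, $\kappa(0)\ge2^{-D}e^{1.6\alpha D-25\alpha^2d}$.

The parameters of the head move along $\kappa\nabla v$, so $v$ increases. Whenever $2^{-D}\le\kappa\le1/2$, we have $\sum_{\rm handle}\bar\sigma(u_\nu)\ge1/2$. Equation (8) then gives

$$\frac{d\log\kappa}{d\tau}\ge4\alpha^2\Big(\kappa v\sum_{\rm handle}\bar\sigma(u_\nu)^2-D\varepsilon\Big)\ge\frac{\alpha^22^{-h/2}}{2D}\,\kappa .$$

Thus $\kappa$ reaches $1/2$ by time $\tau_1$, and remains at least $1/2$ until time $2\tau_1$. On this interval, $\|\nabla f\|^2\ge W\ge2^{-h-2}$. Hence

$$\mathbb EA_{2\tau_1}\ge2^{-1.9D}\,\tau_1\,2^{-h-2}>\gamma,$$

which proves the claim.

**The broom generalizes.** Let $\rho=x^\top x_1$, with $|\rho|\ge1/2$. The vectors $w_\nu$ move only along $x_1$. Therefore

$$w_\nu^\top x=\rho u_\nu+\sqrt{1-\rho^2}\,\xi_\nu,$$

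where the $\xi_\nu$ are independent standard Gaussians, independent of the trajectory of $(u,\pi)$. Put $A=A_{\tau_*}$ and

$$\mathrm{err}=\big|\mathbb E_\xi[f(x;\theta_{\tau_*})-f(x;\theta_0)]-\mathbb 1_{\rho>0}\,A\big|.$$

Since $\mathbb EA=\gamma$, it suffices to show that $\mathbb E\,\mathrm{err}\le\gamma e^{-ch}$. Note that $\gamma\ge2^{-1.02D}$. We divide the initializations into three classes.

*Irregular trees.* We always have $\mathrm{err}\le4\|\pi(0)\|_\infty+4\tau_1$. By Cauchy–Schwarz, the irregular trees contribute at most $2^{-6D}$.

*Slow trees.* These are the regular trees with $4\tau_1G(x_1;\theta_0)\le r_0$. They move by at most $4\tau_1G(x_1;\theta_0)$. By Lemma 4 and (9), they contribute at most

$$16\tau_1\mathbb EG^2\prec ge^{-1.6\alpha D}\le\gamma e^{-0.6\alpha D}.$$

Their contribution is therefore at most $\gamma e^{-\alpha D/2}$.

*Fast trees.* These are the remaining regular trees. For them, Lemma 5 gives $e^{1.6\alpha D}\prec1+e^{\alpha U}$, and so $U\ge1.59D$. They have probability $q\le2^{-1.8D}$.

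We first show that their output at $x_1$ is close to the largest leaf value $\bar\pi$. Telescope $\pi_\ell-f$ through the outputs of the subtrees on the path to $\ell$. Using (8), we obtain

$$\mu_\ell|\pi_\ell-f|\le\frac1{2\alpha}\sum_{\nu\text{ above }\ell}\Big|\frac{\partial f}{\partial u_\nu}\Big|\le\frac{\sqrt H}{2\alpha}\|\nabla f\|.$$

Since $d\pi_\ell/d\tau=\mu_\ell$ and $f$ increases, it follows that

$$\frac d{d\tau}(\pi_\ell-f)_+^2\le\frac{\sqrt H}{\alpha}\|\nabla f\|.$$

Moreover, $A_\tau\le\tau+2H$, so $\int_0^\tau\|\nabla f\|\le\sqrt{\tau A_\tau}\le\tau+2H$. At time $\tau_*$, this gives

$$0\le\bar\pi-f(x_1)\le B:=2^{0.51D}. \tag{12}$$

Call the $2^h$ shallow leaves and the $D$ side subtrees *exits*. At time $\tau_*$, let $\lambda_j$ be the probability that $x_1$ reaches exit $j$, and let $v_j$ be the output of that exit at $x_1$. Let $\lambda_j'$ and $v_j'$ be the corresponding quantities at $x$.

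We have $|v_j-v_j'|\le H+2$. Leaf values only increase, so $0\le\bar\pi-v_j\le\bar\pi+H\le A+2B$. Since $\sum_j\lambda_j(\bar\pi-v_j)=\bar\pi-f(x_1)$, Equation (12) implies

$$\sum_j\lambda_j(\bar\pi-v_j)^2\le B(A+2B). \tag{13}$$

The function $\log\sigma$ is $2\alpha$-Lipschitz, and $\sigma(su)\le\sigma(u)^s$ for $0<s\le1$. For $s\in[1/2,1]$, we therefore have

$$\mathbb E_\xi\,\sigma\big(su+\sqrt{1-s^2}\,\xi\big)\le e^{3\alpha}\sigma(u)^{1/2}. \tag{14}$$

If $\rho\ge1/2$, applying (14) along each path gives $\mathbb E_\xi\lambda_j'\le e^{3\alpha d}\sqrt{\lambda_j}$. Since $e^{3\alpha d}\sqrt{2^h+D}\le2^h$, Cauchy–Schwarz and (13) yield

$$0\le\bar\pi-\mathbb E_\xi f(x)\le B+2^h\sqrt{B(A+2B)}.$$

If $\rho\le-1/2$, let exit $1$ be the right subtree of the root. By (14), the expected probability that $x$ turns left at the root is at most $e^{3\alpha}\sqrt{\lambda_1}$. Hence

$$|\mathbb E_\xi f(x)|\le B+e^{3\alpha}\sqrt{\lambda_1}\,(\bar\pi-v_1)\le B+2\sqrt{B(A+2B)}.$$

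In both cases, $\mathrm{err}\le2B+2^h\sqrt{B(A+2B)}$. Now $\mathbb EA=\gamma$ and $qB\le2^{-0.27D}\gamma$. By Cauchy–Schwarz, the fast trees contribute at most

$$2qB+2^h\sqrt{qB(\gamma+2qB)}\le2^{h+2-0.135D}\gamma\le2^{-5h}\gamma.$$

Adding the three contributions proves part (a). ∎

### A.5 Proof of Corollary 3

Any two inputs satisfy $x^\top x'=\frac34+\frac14z^\top z'\ge\frac12$. Theorem 3(a) therefore gives the bound for the broom.

For independent inputs, the spherical cap bound gives $\Pr(x^\top x'>0.9)=\Pr(z^\top z'>0.6)\le e^{-0.18h}$. Decrease $c$ so that $c\le0.05$. By a union bound, the training inputs and the test input satisfy the separation conditions of Theorem 3(b) with probability $1-o(1)$. On this event, the spider's squared error is at least $(1-e^{-ch})^2$ at every time. ∎
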